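# Gated Consensus: The limits of network pruning for high-accuracy averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $n$ nodes can average their values when the only freedom is to prune edges before each Metropolis–Hastings iteration. At high accuracy, the answer depends sharply on whether some node has at least three neighbors. On every connected graph other than a path or a cycle, a pruning rule that observes the whole state averages scalar data to relative accuracy $\epsilon$ with $O(n^6+n\log\frac1\epsilon)$ edge activations. If the graph has a spanning tree of maximum degree exactly three, then $O(n^6+\log\frac1\epsilon)$ iterations suffice. The asymptotic convergence factor is then at most an absolute constant below one, whatever the diameter or spectral gap. On the same two classes of graphs, and after a polynomial additive cost, a fixed periodic schedule handles data of any dimension with $O(n^{5/3})$ activations and $O(n^{2/3})$ iterations per digit, respectively. On paths and cycles, every pruning rule needs $\Omega(n^3)$ activations and $\Omega(n^2)$ iterations per digit in the worst case.

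## 1 Introduction

Consensus with pruning on an undirected graph $\mathcal G$ with $n$ nodes is the iteration

$$
\mathbf x_{k+1}=(Q_k\otimes I_d)\,\mathbf x_k ,\tag{1}
$$

where each node holds a vector in $\mathbb R^d$ and $Q_k$ is the Metropolis–Hastings matrix of a subgraph chosen at iteration $k$. A retained edge $\{i,j\}$ has weight $1/(1+\max\{\deg i,\deg j\})$, with degrees taken in the subgraph, and the diagonal makes each row sum to one. The goal is *$\epsilon$-consensus*, meaning $\|\mathbf x_k-\bar{\mathbf x}\|\le\epsilon\|\mathbf x_0-\bar{\mathbf x}\|$. The *volume* of a run is the number of retained edges, summed over its iterations.

The Adaptive Consensus algorithm (AC) of Shah, Berahas and Bollapragada [1] is the instance of (1) that prunes edges with small disagreement. Its stated convergence factor deteriorates with the diameter of $\mathcal G$. Its savings are attributed to using fewer edges while roughly preserving the spectral gap.

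We ask how good the linear rate can be under the best pruning rule. Averaging is slow when surplus has to travel far. If the direction in which surplus must move alternates every few edges, only short-range transport remains. We show that pruning can maintain such a pattern forever, and that one node with three branches is enough to create it from any input.

### 1.1 Contributions

- We introduce Gated Consensus (GC), which retains only matchings, so that all its edge weights equal $1/2$. For scalar data on any connected graph other than a path or a cycle, it uses volume $O(n^6+n\log\frac1\epsilon)$. Given a spanning tree of maximum degree exactly three, it uses $O(n^6+\log\frac1\epsilon)$ iterations (Theorem 1).
- We turn GC into a periodic schedule that never observes the data and works for every $d$. Under the same two graph assumptions, the bounds are $O(n^8+n^{5/3}\log\frac1\epsilon)$ for volume and $O(n^7+n^{2/3}\log\frac1\epsilon)$ for iterations (Theorem 2).
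- We prove that on paths and cycles no pruning rule improves the worst-case asymptotic cost of the unpruned iteration by more than a constant factor (Theorem 3). Over their respective graph classes, the coefficients of $\log\frac1\epsilon$ in Theorem 1 are optimal, up to $O(\log n)$ for volume and up to a constant for iterations (Proposition 4).

These results concern exact arithmetic and very small $\epsilon$. GC observes the whole state at no charge, so it is a benchmark for pruning rules. The periodic schedule needs only a precomputed timetable.

### 1.2 Literature Review

The usual benchmarks for (1) are the fastest mixing symmetric matrix [2] and optimized randomized gossip [3]. On a tree with three equal legs they need $\Omega(n^2)$ iterations and $\Omega(n^3)$ activations per digit, respectively (Remark 1). Greedy edge selection is studied in [4, 5], and the last phase of GC is the maximal-disagreement rule of [5] with a veto added. Periodic gossip is studied in [6]: on a tree, if each edge appears once per period, the order does not affect the rate. Our periods repeat edges many times. Optimal rates for general controlled switching systems are considered in [7].

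With freely designed weights, finite-time averaging is possible on every connected graph [8]. With pairwise weights $1/2$, it requires $n$ to be a power of two [9]. Proposition 4(i) adapts that divisibility obstruction.

Olshevsky and Tsitsiklis [10] prove a quadratic lower bound on the path for smooth time-invariant local updates, which does not cover switching. Cubic lower bounds for spreading mass along a line by controlled moves appear in [11, 12], and Lemma 6 is in their spirit. Our extension to cycles draws on the determinants of Karlin and McGregor [13].

### 1.3 Organization

Section 2 presents and analyzes GC. Section 3 constructs the periodic schedule, Section 4 proves the lower bounds, and Section 5 concludes.

### 1.4 Notation

Norms are Euclidean or spectral, and $\|x\|_S$ is the norm of $x$ restricted to $S$. The symbols $c,C$ and all implied constants are absolute, and $0<\epsilon<1/2$. Iteration (1) preserves the mean and does not increase norms, so we assume throughout that the mean is zero. To *gossip* on an edge is to replace both endpoint values by their average. Retaining a matching in (1) gossips on each of its edges.

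## 2 Gated Consensus

In this section $x\in\mathbb R^n$ denotes the current scalar state.

### 2.1 Network Model

**Assumption 1.** $\mathcal G$ is connected and is neither a path nor a cycle.

The bounds on iterations use a stronger condition.

**Assumption 2.** $\mathcal G$ has a spanning tree of maximum degree exactly three.

A graph that satisfies Assumption 1 and has a Hamiltonian path satisfies Assumption 2, by exchanging one path edge for a chord. This covers grids, tori and barbells.

Fix a spanning tree $T$ whose root $r$ has at least three children. Under Assumption 2, use the tree it provides. For $v\ne r$, let $p(v)$ be its parent and $T_v$ its subtree, and identify $v$ with the edge $\{v,p(v)\}$. Define the *surplus* and the *disagreement*

$$
\phi_v:=\sum_{u\in T_v}x_u,\qquad g_v:=x_v-x_{p(v)} .
$$

A gossip on $v$ changes no surplus other than $\phi_v$, and acts by

$$
\phi_v\mapsto\phi_v-g_v/2,\qquad \|x\|^2\mapsto\|x\|^2-g_v^2/2.\tag{2}
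$$

### 2.2 Pruning Protocol

We select a set $F$ of tree edges, none incident to $r$, and call them *gates*. A subtree is *regular* if it is one of the following:

- $T$ itself;
- $T\setminus T_b$, where $b$ is a child of $r$;
- $T_v$, where $v$ is a gate or a child of $r$.

For regular $S$, let $F(S)$ be the gates with both endpoints in $S$. Deleting them splits $S$ into *blocks*. For $v\in F(S)$, write $v^-$ and $v^+$ for the blocks containing $v$ and $p(v)$.

In $T$, let $D(u)$ be the distance from $u$ to the top node of the block directly above its own. If $u$ lies in the root block, let $D(u)$ be its distance to $r$.

**Lemma 1.** *The gates can be chosen so that:*

*(i) for every regular $S$ and all real numbers $a_B$ indexed by its blocks,*

$$
\frac12\sum_{v\in F(S)}(a_{v^-}+a_{v^+})^2\le\frac34\sum_B|B|a_B^2;\tag{3}
$$

*(ii) $\Lambda^2:=\sum_uD(u)^2\le Cn$;*

*(iii) under Assumption 2, every block has at most 265 nodes.*

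*Proof.* Treat each branch at $r$ separately. A branch with fewer than 30 nodes receives no gates. In a larger branch, repeatedly take a deepest node whose remaining subtree has at least 30 nodes, and detach that subtree as a *cell*. Merge any final remainder into the last cell. Every cell has at least 30 nodes and height at most 58.

Call a cell $K$ *heavy* if its number $k(K)$ of child cells exceeds $|K|+1$. Independently for each heavy cell, join it to a uniformly random set of $\lfloor k(K)/2\rfloor$ child cells. All other edges between cells become gates. Call the resulting unions of cells *groups*.

Suppose a group $B$ consists of $N$ cells, and let $k(B)$ count the gates directly below it. Then $N\le|B|/30$, and the numbers $\lfloor k(K)/2\rfloor$ over its heavy cells sum to $N-1$. Hence

$$
k(B)\le\sum_{K\text{ not heavy}}(|K|+1)+\sum_{K\text{ heavy}}\big(\lfloor k(K)/2\rfloor+1\big)\le|B|+2N\le\tfrac{16}{15}|B| .
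$$

It follows that $3+\frac35k(B)\le\frac34|B|$.

A block that is not a group is a small branch, or a union of $r$ with top groups and small branches. It has no gate above it, and it satisfies $\frac35k(B)\le\frac34|B|$ by summation. Now (i) follows from $\frac12(a+a')^2\le3a^2+\frac35a'^2$.

Along the path from $u$ to $r$, the edges between cells are gates independently, each with probability at least $1/2$. Thus $D(u)/59$ is stochastically dominated by the waiting time for two heads of a fair coin. So $\mathbb E\,D(u)^2\le C$, and some outcome satisfies (ii).

Under Assumption 2, each node other than $r$ has at most two children. No cell is then heavy, and each has at most 88 nodes. This gives (iii). ∎

Give each gate $v$ the sign $\sigma_v:=(-1)^j$, where $j$ counts the gates on the path from $v$ to $r$, including $v$. Gates are initially *unarmed*. A gate may be *armed* once $\sigma_v\phi_v\ge0$, and it then stays armed.

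An armed gate is *closed* whenever $\sigma_v(\phi_v-g_v/2)<0$. All other tree edges are *open*. The protocol prunes every closed gate and every edge outside $T$. By (2), armed gates therefore keep $\sigma_v\phi_v\ge0$, and

$$
|\phi_v|\le|g_v|/2\quad\text{at every closed gate.}\tag{4}
$$

### 2.3 The Algorithm

GC uses the following subroutine, in which $\eta>0$ is an absolute constant fixed in Lemma 4.

> **Algorithm 1: RELAX$(b)$**
>
> **Input:** a child $b$ of $r$ with $\phi_b\ne0$.
>
> While some open edge $v\ne b$ has $|g_v|>\eta n^{-5/2}|\phi_b|$, gossip on such an edge with the largest $|g_v|$.

> **Algorithm 2: GATED CONSENSUS (GC)**
>
> **Input:** the tree $T$, the gates of Lemma 1, and a state $x\neq0$.
>
> 1. *Initialization.* Let $u$ attain $M:=\max_i|x_i|$, and let $P$ be the path from $r$ to $u$. If $|\sum_{i\in P}x_i|<M/2$, remove $u$ from $P$. Gossip on edges of $P$ with $|g_v|>M/(4n^2)$ until none remains. Run RELAX$(b)$ for a child $b$ of $r$ maximizing $|\phi_b|$.
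> 2. *Arming.* For each gate $v$, in order of decreasing depth:
>    - Choose distinct children $b_1,b_2$ of $r$ whose branches avoid $v$, with $b_1$ different from the argument of the last RELAX call.
>    - Run RELAX$(b_1)$. If then $\sigma_v\phi_v<0$, run RELAX$(b_2)$.
>    - Arm $v$.
> 3. *Contraction.* Repeatedly gossip on an open edge with the largest $|g_v|$. Under Assumption 2, instead fix a proper 3-edge-coloring of $T$, and repeatedly retain the open edges of the color with the largest sum of $g_v^2$ over open edges.

Step 2 is where three branches are needed. Two of them take turns holding a surplus, and each exchange reverses the sign of the values pushed into the third.

### 2.4 Convergence Analysis

We first compare node values with the block means $y_B:=|B|^{-1}\sum_{u\in B}x_u$.

**Lemma 2.** *Let $S$ be regular, and suppose $|g_v|\le\delta$ on all its edges that are not gates. Put $e_B:=\delta|B|^{-1}\sum_{u\in B}D(u)$. Then*

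$$
|g_v-(y_{v^-}-y_{v^+})|\le e_{v^-}+e_{v^+}-\delta\qquad(v\in F(S)).\tag{5}
$$

*Moreover, both $\sum_B|B|e_B^2$ and $\sum_B\sum_{u\in B}(x_u-y_B)^2$ are at most $\delta^2\Lambda^2$.*

*Proof.* Let $h(u)$ be the distance from $u$ to the top of its block in $S$, and let $\bar h_B$ be its mean over $B$. The value at the top of $B$ differs from $x_u$ by at most $\delta h(u)$, and from $y_B$ by at most $\delta\bar h_B$. The left side of (5) is therefore at most $\delta(\bar h_{v^-}+h(p(v))+\bar h_{v^+})$.

We have $D\ge h$ everywhere, and $D(u)\ge h(u)+1+h(p(v))$ for $u\in v^-$. This proves (5). The first sum is bounded by Jensen's inequality. For the second, replacing $y_B$ by the value at the top of $B$ can only increase it. ∎

The next lemma says that, near equilibrium, the total in a subtree has the sign of the value at its top, even when gates are closed.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. If $S$ is regular with top node $s$, and $|g_v|\le\delta$ on its open edges, then*

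$$
x_s\sum_{u\in S}x_u\ge\tfrac1{16}\|x\|_S^2-C_1n^3\delta^2.\tag{6}
$$

*Proof.* Writing each $x_u$ as $x_s$ plus the disagreements along its path to $s$ gives

$$
\|x\|_S^2=x_s\sum_{u\in S}x_u+\sum_{v\in S\setminus\{s\}}\phi_vg_v .
$$

Since $|\phi_v|\le\sqrt n\|x\|_S$, the open edges contribute at most

$$
\delta n^{3/2}\|x\|_S\le\tfrac1{16}\|x\|_S^2+4n^3\delta^2 .
$$

For the closed gates, use (4), (5), and then (3) with $a_B=|y_B|+e_B$. They contribute at most

$$
\tfrac12\sum_{v\in F(S)}g_v^2\le\tfrac34(\|x\|_S+\delta\Lambda)^2\le\tfrac78\|x\|_S^2+\tfrac{21}4\delta^2\Lambda^2 .
$$

Lemma 1(ii) completes the proof. ∎

**Lemma 4.** *Let $\eta:=1/(400\sqrt{C_1})$ and $\rho:=|\phi_b|>0$. Started from $x$, RELAX$(b)$ stops after $O(n^5+n^3\log(2+\|x\|/\rho))$ gossips. Its final state has norm at most $50\rho$ and satisfies*

$$
-\operatorname{sign}(\phi_b)\,\phi_v\ge\frac{\rho}{2048\,n}\tag{7}
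$$

*for every $v\notin T_b$ that is a child of $r$, or a gate whose path to $r$ contains no armed gate.*

*Proof.* The surplus $\phi_b$ stays fixed, and by symmetry we take it positive. Let $\delta$ be the current maximum of $|g_v|$ over open edges other than $b$. Adding (6) for $T_b$ and $T\setminus T_b$ gives

$$
\tfrac1{16}\|x\|^2\le\sqrt2\,\rho\|x\|+2C_1n^3\delta^2 .
$$

While $\|x\|\ge50\rho$, this implies $\delta^2\ge\|x\|^2/(64C_1n^3)$. The loop then continues, and each gossip multiplies $\|x\|^2$ by at most $1-c/n^3$. Once $\|x\|<50\rho$, each gossip still removes at least $\eta^2\rho^2/(2n^5)$ from $\|x\|^2$. This proves the bounds on the count and the norm.

At termination, $C_1n^3\delta^2\le\rho^2/(400n)^2$. The subtree $S=T\setminus T_b$ has total $-\rho$, so $\|x\|_S^2\ge\rho^2/n$. By (6), $-x_r\ge\rho/(32n)$.

The path from $v$ to $r$ is open and avoids $b$, so $-x_v\ge\rho/(32n)-n\delta\ge\rho/(64n)$. Applying (6) to $T_v$ now gives

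$$
x_v\phi_v\ge\frac{x_v^2}{16}-\frac{\rho^2}{(400n)^2}\ge\frac{x_v^2}{32},
$$

which proves (7). ∎

Once all gates are armed, the state satisfies a Poincaré inequality that does not involve the diameter.

**Lemma 5.** *If all gates are armed, then*

$$
\|x\|^2\le Cn\max_{v\text{ open}}g_v^2.\tag{8}
$$

*Under Assumption 2, moreover,*

$$
\|x\|^2\le C\sum_{v\text{ open}}g_v^2.\tag{9}
$$

*Proof.* Take $S=T$. The total in a block is the surplus at its top, taken as zero at $r$, minus the surpluses at the gates directly below it. Since the signs alternate,

$$
|B|\,|y_B|=\sum_{\text{gates }v\text{ incident to }B}|\phi_v|,\qquad |y_{v^-}-y_{v^+}|=|y_{v^-}|+|y_{v^+}|.\tag{10}
$$

Consequently,

$$
Y^2:=\sum_B|B|y_B^2=\sum_{v\in F}|\phi_v|\big(|y_{v^-}|+|y_{v^+}|\big).\tag{11}
$$

Let $\delta:=\max_{v\text{ open}}|g_v|$ and $Z:=\delta\Lambda$, and take $e_B$ from Lemma 2. At an open gate, (5) and (10) give $|y_{v^-}|+|y_{v^+}|\le e_{v^-}+e_{v^+}$. By (10), the open gates contribute at most $\sum_Be_B|B||y_B|\le ZY$ to (11).

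At a closed gate, (4) and (5) bound the term in (11) by $\frac12(a_{v^-}+a_{v^+})^2$, where $a_B=|y_B|+e_B$. Hence (3) yields

$$
Y^2\le ZY+\tfrac34(Y+Z)^2 .
$$

Thus $Y\le11Z$. Adding the variance within blocks gives $\|x\|^2\le122Z^2$, which proves (8).

For (9), redefine $e_B$ as the sum of $|g_v|$ over the open edges with an endpoint in $B$, and put $Z^2:=\sum_B|B|e_B^2$. Then $|x_u-y_B|\le e_B$ on $B$. Every gate satisfies $|g_v|\le a_{v^-}+a_{v^+}$, and every open gate satisfies $|y_{v^-}-y_{v^+}|\le e_{v^-}+e_{v^+}$. The same argument therefore gives $\|x\|^2\le122Z^2$. Blocks and degrees are bounded, so $Z^2\le C\sum_{v\text{ open}}g_v^2$. ∎

**Theorem 1.** *Under Assumption 1, GC reaches $\epsilon$-consensus from every scalar input with volume $O(n^6+n\log\frac1\epsilon)$. Under Assumption 2, it does so with the same volume bound in $O(n^6+\log\frac1\epsilon)$ iterations. For data in $\mathbb R^d$, running GC on each coordinate in turn gives $d$ times these bounds.*

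*Proof.* In Step 1, the chosen path has total at least $M/2$ in absolute value. By (2), at most $32n^5$ gossips are made on it, after which $|x_r|\ge M/(4n)$. The surpluses of the children of $r$ sum to $-x_r$, so

$$
|\phi_b|\ge M/(4n^2)\ge\|x\|/(4n^{5/2}).
$$

The first RELAX call therefore costs $O(n^5)$.

Each later call uses a different child from the preceding call. By Lemma 4, it starts with $\|x\|/\rho=O(n)$, and so it also costs $O(n^5)$.

When gate $v$ is processed, its path to $r$ contains no armed gate. After RELAX$(b_1)$, inequality (7) shows that $\phi_v$ and $\phi_{b_2}$ are nonzero and have the same sign. If RELAX$(b_2)$ is run, it therefore reverses the sign of $\phi_v$. In either case $v$ can be armed. Steps 1 and 2 thus use $O(n^6)$ gossips.

In Step 3, (2) and (8) show that each gossip multiplies $\|x\|^2$ by at most $1-c/n$. Under Assumption 2, an iteration uses at most $n/2$ edges and removes at least $\frac16\sum_{v\text{ open}}g_v^2\ge c\|x\|^2$, by (9).

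Finally, a schedule chosen for one coordinate does not increase the error in any other. ∎

**Remark 1.** Consider the tree with three equal legs. Let $f$ be the distance to the center on the first leg, its negative on the second, and zero on the third. Then $\|f\|^2=\Theta(n^3)$, while $f^\top(I-Q)f\le\sum_{i<j}q_{ij}$ for every symmetric stochastic $Q$ supported on the tree. Every such matrix has spectral gap $O(n^{-2})$, and the mean matrix of any random single-edge gossip has gap $O(n^{-3})$. For scalar data, Theorem 1 improves both asymptotic rates by a factor of order $n^2$.

**Remark 2.** The matrix of a matching is a projection. Holding each pruned graph for a cycle of $\tau$ iterations, as AC does, therefore only multiplies our upper bounds by $\tau$.

## 3 Periodic Pruning

To remove the dependence on the state, we first map all inputs close to a subspace of small dimension. We then contract a basis of that subspace with GC.

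**Theorem 2.** *Under Assumption 1, there is a periodic sequence of matchings, depending only on $\mathcal G$, that reaches $\epsilon$-consensus for every $d$, every input and every $\epsilon$ with volume $O(n^8+n^{5/3}\log\frac1\epsilon)$. Under Assumption 2, it can be chosen to also take $O(n^7+n^{2/3}\log\frac1\epsilon)$ iterations.*

*Proof.* Let $s:=\lceil n^{1/3}\rceil$ and $L:=n^6$. Take a walk that traverses each edge of $T$ twice, and cut it into $N=O(n/s)$ segments of at most $s$ steps, with $N\le2n$. The segments span subtrees $U_1,\dots,U_N$ that cover all nodes.

Let $P_j$ average exactly over $U_j$, and put $P:=P_N\cdots P_1$. Each $P_j$ differs by a rank-one matrix from the map that zeroes the coordinates in $U_j$. The product of those maps is zero, so $\operatorname{rank}P\le N$.

On a subtree with $O(s)$ nodes, the sum of the squared disagreements is at least $c/s^2$ times the squared deviation from the mean. A uniformly random gossip in $U_j$ therefore contracts $\|x-P_jx\|^2$ by $1-c/s^3$ in expectation. Summing over an orthonormal basis shows that some fixed product of $O(s^3L)$ gossips is within $e^{-L}$ of $P_j$. Concatenating these gives a product $W_0$ with $\|W_0-P\|\le Ne^{-L}$.

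Apply Theorem 1 to an orthonormal basis of $P(\mathbf 1^\perp)$, one vector at a time. This gives a product $W_1$, of volume $O(NnL)$, that maps each basis vector to one of norm at most $e^{-L}$. Hence

$$
\big\|W_1W_0-\tfrac1n\mathbf 1\mathbf 1^\top\big\|\le(N+\sqrt N)e^{-L}\le e^{-L/2}.
$$

Use $W_1W_0$ as the period. Its volume is $O(LN(s^3+n))=O(Ln^{5/3})$, and $\lceil\frac2L\ln\frac1\epsilon\rceil$ periods suffice.

Under Assumption 2, instead apply the cell construction of Lemma 1 to all of $T$, with threshold $s$. This gives $N\le n/s$ disjoint subtrees of size $O(s)$. Gossiping on a random color class within them contracts $\|x-Px\|^2$ by $1-c/s^2$ in expectation. So $W_0$ takes $O(s^2L)$ iterations, while $W_1$ takes $O(NL)$. The period then has $O(Ln^{2/3})$ iterations, each of volume at most $n/2$. ∎

## 4 Lower Bounds

The results of this section hold for all sequences of subgraphs in (1). They therefore cover randomized and state-dependent rules, with any cycle length.

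### 4.1 Paths and Cycles

A path is a subgraph of a cycle, so it suffices to treat the cycle. Index nodes modulo $n$, and let $w_i$ be the weight of $\{i,i+1\}$ at a given iteration. Then $w_i\in\{0,\frac13,\frac12\}$, and $w_i=\frac12$ forces $w_{i\pm1}=0$. Consequently,

$$
w_{i-1}+w_i\le\tfrac23,\qquad(1-2w_i)(1-2w_{i+1})\ge w_iw_{i+1},\qquad q_{ii}\ge\max\{w_{i-1},w_i\}.\tag{12}
$$

If a sequence evolves by

$$
z_i\mapsto w_iz_{i-1}+(1-2w_i)z_i+w_iz_{i+1},\tag{13}
$$

then its differences $z_i-z_{i-1}$ evolve by (1).

**Lemma 6.** *Let $m\ge12$ and $h^0_i:=i(m-i)$ for $0\le i\le m$. Starting from $h^0$, evolve $h$ by (13) at the interior indices of this arc, keeping $h_0=h_m=0$. After any run of volume $V$,*

$$
h\ge16^{-1-128V/m^3}h^0.
$$

*Proof.* Put $u_i:=h_i-h_{i-1}$ and $\gamma_i:=u_i-u_{i+1}$. An iteration lowers $h_i$ by $w_i\gamma_i$. It maps $\gamma_i$ to $(1-2w_i)\gamma_i+w_{i-1}\gamma_{i-1}+w_{i+1}\gamma_{i+1}$, with boundary terms omitted. Thus $h$ stays concave.

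The vector $u$ is multiplied by $I-\mathcal L$, where $\mathcal L$ is a weighted path Laplacian with $\|\mathcal L\|\le4/3$ by (12). So $\|u\|^2$ drops by at least $\frac23\sum_iw_i\gamma_i^2$. Initially $\|u\|^2\le m^3/3$. Summing over all iterations and indices, Cauchy–Schwarz gives

$$
\sum w_i\gamma_i\le\sqrt{V/2}\,\sqrt{m^3/2}.
$$

Since $\sum_ih_i^0\ge m^3/8$, a run with $V\le m^3/64$ leaves $\sum_ih_i\ge m^3/16$. Then $\max_ih_i\ge m^2/16$, and concavity gives

$$
h_i\ge\tfrac m{16}\min\{i,m-i\}\ge h_i^0/16 .
$$

One iteration uses at most $m\le m^3/128$ interior edges. Counting only these edges, any run splits into at most $1+128V/m^3$ runs of volume at most $m^3/64$. The update is linear and order preserving, so the estimate can be iterated. ∎

To apply this on the cycle, we let (13) act on a planar polygon. For points $z_i\in\mathbb R^2$, put $A(i,j,l):=\det(z_j-z_i,z_l-z_i)$. Call the polygon *convex* if $A(i,j,l)\ge0$ whenever $i\le j\le l\le i+n$.

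**Lemma 7.** *For $n\ge5$, the update (13) preserves convexity.*

*Proof.* Consider three distinct indices in cyclic order. Since $A$ is affine in each point, its new value is a convex combination of old values $A(i',j',l')$, with each index moved by at most one.

If no two indices are adjacent, all these triples are weakly ordered, so every term is nonnegative.

Suppose exactly one pair is adjacent, say $j=i+1$. The only disordered terms have $(i',j')=(j,i)$. By the second inequality in (12), they are dominated by the terms with $(i',j')=(i,j)$.

It remains to treat $(i-1,i,i+1)$. Here the new value of $A$ is the determinant of the new differences at $i$ and $i+1$. Differences evolve by (1). By the third inequality in (12), the first is a nonnegative combination of old chords $z_b-z_a$ with $a\in\{i-2,i-1\}$ and $b\in\{i,i+1\}$. The second is a nonnegative combination of chords $z_{b'}-z_{a'}$ with $a'\in\{i-1,i\}$ and $b'\in\{i+1,i+2\}$. In every case $a\le a'\le b\le b'$, so

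$$
\det(z_b-z_a,\,z_{b'}-z_{a'})=A(a,a',b)+A(a,b,b')\ge0 .\qquad∎
$$

**Theorem 3.** *On a path or cycle with $n\ge72$ nodes, there is a nonzero scalar input $\mathbf x_0$ of mean zero such that every run of (1) with $k$ iterations and volume $V$ satisfies*

$$
\|\mathbf x_k\|\ge c\,e^{-CV/n^3}\|\mathbf x_0\|\ge c\,e^{-Ck/n^2}\|\mathbf x_0\| .
$$

*Proof.* Start (13) from $z_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$. Let node $i$ hold the first coordinate of $z_i-z_{i-1}$, so that $\|\mathbf x_0\|\le2\pi/\sqrt n$.

Put $m:=\lfloor n/6\rfloor$. Let $h^{(1)},h^{(2)},h^{(3)}$ be the evolutions of Lemma 6 on the arcs $[0,m]$, $[2m,3m]$ and $[4m,5m]$. These arcs are at least $n/7$ apart. Hence, for indices $i,j,l$ in the respective arcs, initially

$$
A(i,j,l)\ge c\,m^{-6}h^{(1)}_ih^{(2)}_jh^{(3)}_l .\tag{14}
$$

This inequality persists. When all three indices are interior, both sides obey the same recursion with nonnegative coefficients. Otherwise the right side is zero, and the left side is nonnegative by Lemma 7.

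At the midpoints of the arcs, (14) and Lemma 6 give $A\ge ce^{-CV/n^3}$. The second coordinates of the $z_i$ remain in $[-1,1]$, and their first coordinates differ by at most $\sqrt n\|\mathbf x_k\|$. Therefore

$$
A\le4\sqrt n\|\mathbf x_k\|\le8\pi\|\mathbf x_k\|/\|\mathbf x_0\| .
$$

The second inequality of the theorem follows from $V\le nk$. ∎

The unpruned iteration has spectral gap $\Theta(n^{-2})$ on these graphs, so both exponents are tight up to constants.

### 4.2 Graphs with a Branching Node

**Proposition 4.**

*(i) Suppose $\mathcal G$ has maximum degree three and $n$ has a prime factor $p\ge5$. Then some nonzero scalar input of mean zero satisfies $\|\mathbf x_k\|\ge12^{-k}n^{-1/2}\|\mathbf x_0\|$ in every run.*

*(ii) On the star with $n\ge4$ nodes, for each $\epsilon$, some scalar input requires volume at least*

$$
\frac{(n-2)\ln\frac1{2\epsilon\sqrt n}-1}{\ln(4en)} .
$$

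*Proof.* (i) Take $\mathbf x_0=(n-1,-1,\dots,-1)$. All matrix entries lie in $\frac1{12}\mathbb Z$, so each entry of $\mathbf x_k$ equals $(na-12^k)/12^k$ for an integer $a$. The numerator is nonzero modulo $p$. Thus $\|\mathbf x_k\|\ge12^{-k}\sqrt n$, while $\|\mathbf x_0\|\le n$.

(ii) Ignore iterations that retain no edge. Retaining $s\ge1$ leaves gives a symmetric matrix whose kernel is spanned by the vector equal to $s$ at the center, $-1$ on those leaves, and zero elsewhere. Its nonzero eigenvalues have product $(\frac s{s+1})^{s-1}\ge1/e$. The angle between any two such kernel vectors has cosine at least $1/2$.

Within $\mathbf 1^\perp$, each matrix therefore maps the $(n-2)$-dimensional range of the preceding one onto its own range, with Jacobian at least $1/(2e)$. So a nonempty product $W$ of volume at most $V$ is an orthogonal projection of rank $n-2$, followed by a map with Jacobian at least $(2e)^{-V}$. For $x$ standard Gaussian in $\mathbf 1^\perp$, bounding the density gives

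$$
\Pr(\|Wx\|\le R)\le(2e)^VR^{n-2}.
$$

There are at most $(2n)^V$ such products, since each activation specifies a leaf and whether it starts a new iteration. Also, $\|x\|\le2\sqrt n$ with probability at least $3/4$. If volume $V$ suffices for every input, then

$$
\tfrac34\le(4en)^V(2\epsilon\sqrt n)^{n-2},
$$

and taking logarithms proves the claim. ∎

## 5 Conclusion

For scalar data, the best pruning rule asymptotically needs $\Theta(n^3)$ activations per digit on long paths and cycles, and $O(n)$ on every other connected graph. Attaching one leaf to an interior node of a long path lowers the optimal asymptotic number of iterations per digit from $\Theta(n^2)$ to $O(1)$. Thus neither the diameter nor the spectral gap limits the linear rate that pruning can attain.

We have not optimized the additive terms, and we do not know whether the periodic exponents $5/3$ and $2/3$ are optimal. Our upper bounds make no claim about the softmax rule of [1] or about gradient tracking. It remains open whether a rule that sees only neighboring values can match the rate of GC.

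## References

[1] S. M. Shah, A. S. Berahas and R. Bollapragada. Adaptive Consensus: A network pruning approach for decentralized optimization. arXiv:2309.02626, 2023.

[2] S. Boyd, P. Diaconis and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review* 46, 2004.

[3] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. *IEEE Trans. Inform. Theory* 52, 2006.

[4] D. Üstebay, B. Oreshkin, M. Coates and M. Rabbat. Greedy gossip with eavesdropping. *IEEE Trans. Signal Process.* 58, 2010.

[5] A. Verma, M. M. Vasconcelos, U. Mitra and B. Touri. Maximal dissent: a state-dependent way to agree in distributed convex optimization. arXiv:2205.00647, 2022.

[6] J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson and C. Yu. Deterministic gossiping. *Proc. IEEE* 99, 2011.

[7] R. M. Jungers and P. Mason. On feedback stabilization of linear switched systems via switching signal control. *SIAM J. Control Optim.* 55, 2017.

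[8] J. M. Hendrickx, G. Shi and K. H. Johansson. Finite-time consensus using stochastic matrices with positive diagonals. *IEEE Trans. Automat. Control* 60, 2015.

[9] G. Shi, B. Li, M. Johansson and K. H. Johansson. Finite-time convergent gossiping. *IEEE/ACM Trans. Networking* 24, 2016.

[10] A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

[11] M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. *Amer. Math. Monthly* 116, 2009.

[12] L. Florescu, Y. Peres and M. Z. Rácz. Optimal control for diffusions on graphs. *SIAM J. Discrete Math.* 32, 2018.

[13] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.
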